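# A Short Proof of the Risk Bound for Marginal Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal distributionally robust optimization trains a model to perform well on every sufficiently large subpopulation of covariates. We give a short, self-contained proof of the finite-sample guarantee that Duchi, Hashimoto, and Namkoong established for this procedure. The proof removes the label noise first, after which the empirical objective can be evaluated exactly. It also improves the dependence of the estimation error on the smoothing parameter $\epsilon$ from $\epsilon^{-q}$, where $q\ge2$, to $\epsilon^{-1}$. We correct two slips in the original statement and show by example that both corrections are necessary.

## 1 Introduction

A model with small average loss may still serve part of a population badly. When group membership is not recorded, one remedy is to ask for small loss on all groups above a given size. Duchi, Hashimoto, and Namkoong [1], henceforth DHN, developed this approach for groups that differ in their covariates but share the conditional law of the label.

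Let $(X,Y)\sim P$ take values in $\mathcal X\times\mathcal Y\subset\mathbb R^d\times\mathbb R$. For a model $\theta\in\Theta$, write $\ell_\theta(x,y)$ for its loss and $m_\theta(x)=\mathbb E[\ell_\theta(x,Y)\mid X=x]$ for its conditional risk. Fix $\alpha_0\in(0,\frac12)$. A *subpopulation* is a distribution $Q_0$ such that $P_X=\alpha Q_0+(1-\alpha)Q_1$ for some $\alpha\in[\alpha_0,1]$ and some distribution $Q_1$. The worst-case risk and its $L^p$ relaxation are
$$
\mathcal R(\theta)=\sup_{Q_0}\mathbb E_{Q_0}[m_\theta(X)],
\qquad
\mathcal R_p(\theta)=\inf_{\eta\in[0,M]}\Big\{\frac1{\alpha_0}\|(m_\theta-\eta)_+\|_{L^p(P)}+\eta\Big\},
$$
where $M$ bounds the loss.

The conditional risk is not observed. DHN therefore minimize a surrogate in which observed losses can be moved between nearby covariates at a price. Their main result [1, Theorem 1] says that the minimizer is nearly optimal for $\mathcal R_p$. This is the theorem we reprove.

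### 1.1 Overview of results

The surrogate is a supremum of weighted empirical losses. The weights are Hölder continuous and lie in an empirical $L^q$ ball, where $q$ is conjugate to $p$.

DHN compare the surrogate with a second supremum, taken over a population $L^q$ ball. Since the two feasible sets differ, they study the population problem at varying radii and exchange the constraints in each direction, using random radii. A separate approximation lemma then returns to $\mathcal R_p$.

We keep the empirical feasible set fixed and change the loss instead. There are three steps, each a few lines long.

1. Replacing $\ell_\theta$ by $m_\theta$ changes the supremum little, because the noise $\ell_\theta-m_\theta$ has mean zero against every weight.
2. Above the floor built into the estimator, the noiseless supremum *equals* the empirical $L^p$ norm of $(m_\theta-\eta)_+$.
3. A tangent-line inequality compares this norm with the population norm.

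No population surrogate or comparison of feasible sets is needed. The argument is deterministic, and its error is a multiple of one random variable, whose tail we bound directly. Beyond elementary inequalities, we use only the minimax theorem and the bounded differences inequality.

Theorem 1 below has the full range of parameters, the error term, and the form of tail bound in [1]. It differs from the printed statement in two respects:

- We delete a factor $p-1$ that enters the transport form of the estimator through an algebraic slip. This changes nothing when $p=2$, and for every $p$ it gives the variational objective from which DHN derive that form.
- One tail constant depends on the diameter of the sample space. The proof in [1] inherits such a dependence from [3], but the statement does not list it.

Section 4 shows that the statement is false if either correction is omitted.

### 1.2 Related work

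**Marginal distributional robustness.** The estimator, its variational interpretation, and the theorem are due to DHN, and theirs is the only earlier proof we know. They also observed that the extremal weight in Hölder's inequality is Hölder continuous, with a controlled constant, when its normalization is bounded below. Our second step applies that observation under the empirical law.

**Evaluation from noisy losses.** Li, Mittal, Namkoong, and Xia [6] estimate the worst-case risk of a fixed model by a plug-in term plus a weighted average of residuals. Gui, Barber, and Ma [4] show that an isotonic constraint on the weights permits consistent evaluation of a robust risk from noisy losses. Both are related in spirit to our first step, but concern other estimators.

**Convergence of empirical measures.** DHN use the Wasserstein concentration theorem of Fournier and Guillin [3]. The special case needed here is a known consequence of multiscale estimates going back to Dudley [2]. Our proof of it follows Kloeckner's dyadic argument [5, Section 2] and his use of bounded differences. We include it for completeness and claim no novelty for it.

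## 2 The Estimator and Its Variational Form

We work throughout under the hypotheses of [1, Theorem 1], with constants $M,L,R>0$.

**Assumption A1.** Each $\ell_\theta$ takes values in $[0,M]$.

**Assumption A2.** Each $\ell_\theta$ and each $m_\theta$ is $L$-Lipschitz, and $\operatorname{diam}\mathcal X+\operatorname{diam}\mathcal Y\le R$.

For $z=(x,y)$ we use the norm $\|z\|=\|x\|+|y|$, with $\|x\|$ Euclidean. A loss that is $L$-Lipschitz for the Euclidean norm on $\mathbb R^{d+1}$ is also $L$-Lipschitz for this one.

### 2.1 The transport objective

Fix $p\in(1,2]$ and $\epsilon>0$, and set
$$
s=p-1,\qquad q=\frac ps,\qquad \tau=\epsilon^{q-1}=\epsilon^{1/s},\qquad \sigma=LR,\qquad A=\frac{\sigma^s}{\epsilon}=\Big(\frac\sigma\tau\Big)^s .
$$
Given an i.i.d. sample $(X_i,Y_i)_{i\le n}$ and a matrix $B\in\mathbb R_+^{n\times n}$, let
$$
\widehat R(\theta,\eta,B)=\bigg(\frac1n\sum_i\Big(\ell_\theta(X_i,Y_i)-\frac1n\sum_j(B_{ij}-B_{ji})-\eta\Big)_+^p\bigg)^{1/p}
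+\frac{L^s}{\epsilon n^2}\sum_{i,j}\|X_i-X_j\|^sB_{ij}. \tag{1}
$$
The estimator is any
$$
\widehat\theta\in\operatorname*{argmin}_{\theta\in\Theta}\widehat{\mathcal R}(\theta),
\qquad
\widehat{\mathcal R}(\theta)=\inf_{\eta\in[0,M],\,B\ge0}\Big\{\frac{\widehat R(\theta,\eta,B)\vee\tau}{\alpha_0}+\eta\Big\}. \tag{2}
$$

### 2.2 Hölder weights

Let $P_n$ be the empirical law, and write $Qf=\int f\,dQ$. The function $\rho(z,z')=(\|z-z'\|/R)^s$ is a metric bounded by $1$, and we define $\rho$ on $\mathcal X$ by the same formula. Let $[f]$ be the Lipschitz constant of $f$ with respect to $\rho$. Put
$$
\mathcal G=\{g:\mathcal X\to\mathbb R_+\mid [g]\le A,\ P_ng^q\le1\},
\qquad
V(f)=\sup_{g\in\mathcal G}P_n(gf).
$$

**Lemma 1.** *For all $\theta$ and $\eta$, $\ \inf_{B\ge0}\widehat R(\theta,\eta,B)=V(\ell_\theta-\eta)$.*

This is the corrected form of the duality in [1], whose weights are $h=\epsilon g$. Appendix A.1 derives it by one exchange of infimum and supremum.

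## 3 Risk Bounds for the Estimator

### 3.1 A deterministic comparison

We measure the quality of the sample by
$$
\Delta=\sup_{[f]\le1}|P_nf-Pf| .
$$
Three facts follow from the definitions and the inequality $r\le r^s$ on $[0,1]$:
$$
|P_nf-Pf|\le[f]\Delta,\qquad \sup f-\inf f\le[f],\qquad [f]\le\sigma\ \text{ if $f$ is $L$-Lipschitz}. \tag{3}
$$

The next proposition is the heart of the argument. Its proof, in Appendix A.2, consists of the three steps of Section 1.1.

**Proposition 1.** *Let $C_\epsilon=(3+4A)\sigma=3LR+4(LR)^p/\epsilon$. For every sample, every $\theta\in\Theta$, and every $\eta\in\mathbb R$,*
$$
\Big|\,\big(V(\ell_\theta-\eta)\vee\tau\big)-\big(\|(m_\theta-\eta)_+\|_{L^p(P)}\vee\tau\big)\Big|\le C_\epsilon\Delta .
$$

### 3.2 Generalization

Probability enters only through the following standard bound, proved in Appendix A.3.

**Lemma 2.** *If $d+1>2s$, there is a constant $c_1=c_1(d,p)$ such that, for all $t>0$,*
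$$
\mathbb P(\Delta>t)\le c_1\exp\big(-\tfrac12\,n\,t^{(d+1)/s}\big).
$$

To state the theorem in its original form, recall the constant of [1]:
$$
B_\epsilon=\epsilon^{-q}2^{q-1}RML^2+\epsilon^{-1}2^{q-1}L\big(2M+(q-1)LR\big)+\epsilon^{q-2}(q-1)2^{q-2}L+LR .
$$

**Theorem 1.** *Suppose A1 and A2 hold, $p\in(1,2]$, and $\epsilon>0$. For every sample,*
$$
\mathcal R(\widehat\theta)\le\mathcal R_p(\widehat\theta)\le\inf_{\theta\in\Theta}\mathcal R_p(\theta)+\frac{\epsilon^{q-1}}{\alpha_0}+\frac{2C_\epsilon\Delta}{\alpha_0}. \tag{4}
$$
*If also $\frac{d+1}2>p-1$, then for every $t>0$, with probability at least $1-c_1\exp\big(-c_2n(t^{\frac{d+1}{p-1}}\wedge t^2)\big)$,*
$$
\mathcal R(\widehat\theta)\le\mathcal R_p(\widehat\theta)\le\inf_{\theta\in\Theta}\mathcal R_p(\theta)+\frac{\epsilon^{q-1}}{\alpha_0}+\frac{2B_\epsilon t}{\alpha_0}. \tag{5}
$$
*Here $c_1$ is the constant of Lemma 2, and $c_2=\frac12\kappa^{-(d+1)/(p-1)}$ with $\kappa=\max\{3,2R,R/M\}$.*

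The proof is in Appendix A.4. Inequality (5) is the theorem of DHN. Its tail constants do not depend on $\epsilon$, $L$, $\alpha_0$, $\Theta$, or $P$. When $R\le1$, they can be taken to depend only on $M,d,p$.

Inequality (4) is stronger. For $t\le1$, choose $\epsilon=(LR)^st^{s/p}$. On the event $\Delta\le t$, the excess risk in (4) is then at most $15LR\,t^{1/p}/\alpha_0$. By Lemma 2, bias and estimation error together are of order
$$
n^{-\frac{p-1}{p(d+1)}} .
$$
Optimizing $\epsilon$ in (5) gives only $n^{-(p-1)/((p+1)(d+1))}$. The rate $n^{-(p-1)/(d+1)}$ quoted in the introduction of [1] is that of the last term of (5) for fixed $\epsilon$.

## 4 Necessity of the Two Corrections

Nothing in this section is used to prove Theorem 1.

**The factor $p-1$.** In [1], the first average in (1) has coefficient $(p-1)/n$ in place of $1/n$. The factor comes from writing $q$ for $p$ in the denominator on the right of the identity
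$$
\sup_{h\ge0}\Big(ah-\frac{\mu h^q}q\Big)=\frac{a_+^p}{p\mu^{p-1}}\qquad(\mu>0).
$$
It multiplies the first term of (1) by $\lambda=(p-1)^{1/p}$. For every $p<2$, this invalidates (5).

**Example 1.** Let $\mathcal X=\Theta=\{0,1\}$, $\mathcal Y=\{0\}$, and $M=L=R=1$. Choose $\alpha_0<\min\{\lambda,\frac12\}$ and $c\in(\lambda,1)$. Let $P(X=1)=\alpha_0^p$, $\ell_0\equiv c$, and $\ell_1(x,y)=x$. Then $\mathcal R_p(0)=c$ and $\mathcal R_p(1)=1$. Fix $\epsilon$ so that $\tau<\alpha_0\min\{\lambda,1-c\}$.

The net transfers $\sum_j(B_{ij}-B_{ji})$ sum to zero over $i$. By Jensen's inequality, the printed objective at $\theta=0$ is therefore at least $\inf_\eta\{\lambda(c-\eta)_+/\alpha_0+\eta\}=c$. At $\theta=1$, $\eta=0$, $B=0$, it converges almost surely to $\lambda<c$. So the printed estimator eventually selects $\theta=1$. Its excess risk is $1-c>\tau/\alpha_0$, contradicting (5) for small $t$ and large $n$.

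**The diameter.** Rescaling the data leaves the estimator unchanged but alters $B_\epsilon$. As a result, the tail constants cannot be uniform over all $R$, even for $p=2$.

**Example 2.** Let $p=d=2$ and $\Theta=\{0,1\}$. Let $X$ and $Y$ be independent and uniform on $[0,r]^2$ and $\{0,r\}$, respectively. Take $\ell_0\equiv\frac34$ and $\ell_1(x,y)=y/r$, with $M=1$, $L=1/r$, and $R=3r$. Then $\mathcal R_2(0)=\frac34$ and $\mathcal R_2(1)=\frac12$.

Suppose $c_1,c_2$ did not depend on $r$. Set $t=\alpha_0/48$. Fix $n$ so large that the claimed failure probability is below $\frac12$ and that, with probability above $\frac34$, at least a quarter of the labels equal $r$. Then fix $\epsilon<\alpha_0/16$ so small that, with probability above $\frac34$, we have $L\|X_i-X_j\|/\epsilon\ge\sqrt n$ for all $i\ne j$. Neither choice depends on $r$.

Both events occur with probability above $\frac12$. On the second, the Hölder constraints are redundant on the sample, since $P_ng^2\le1$ already gives $g(X_i)\le\sqrt n$. On their intersection, therefore, $V(\ell_1-\eta)\ge(1-\eta)/2$ for $\eta\in[0,1]$, and
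$$
\widehat{\mathcal R}(1)\ge1>\tfrac34+\epsilon/\alpha_0\ge\widehat{\mathcal R}(0).
$$
The excess risk is then $\frac14$. But $B_\epsilon\to3$ as $r\to\infty$, so for large $r$ the excess allowed by (5) is below $\frac3{16}$, a contradiction.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $S=\{g\in\mathbb R_+^n:\frac1n\sum_ig_i^q\le1\}$. Hölder's inequality and its equality case give $(\frac1n\sum_i(v_i)_+^p)^{1/p}=\max_{g\in S}\frac1n\sum_ig_iv_i$ for $v\in\mathbb R^n$. Hence
$$
\widehat R(\theta,\eta,B)=\max_{g\in S}\Big\{\frac1n\sum_ig_i\big(\ell_\theta(X_i,Y_i)-\eta\big)+\frac1{n^2}\sum_{i,j}B_{ij}\big(A\rho(X_i,X_j)-g_i+g_j\big)\Big\}.
$$

For a continuous function that is affine in each of two variables ranging over convex sets, one of them compact, infimum and supremum commute [9]. So we may minimize over $B\ge0$ first. The second sum contributes $0$ if $g_i-g_j\le A\rho(X_i,X_j)$ for all $i,j$, and $-\infty$ otherwise.

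The vectors in $S$ satisfying these constraints are exactly the restrictions of members of $\mathcal G$ to the sample. Indeed, McShane's formula [8], $g(x)=\min_j\{g_j+A\rho(x,X_j)\}$, extends each of them to a nonnegative function with $[g]\le A$. ∎

### A.2 Proof of Proposition 1

Drop the subscript $\theta$. Put $u=(m-\eta)_+$, which is $L$-Lipschitz, and write $N_Q=\|u\|_{L^p(Q)}$.

**Removing the noise.** Let $\xi=\ell-m$. By (3), $[\xi]\le2\sigma$. Also $|\xi|\le\sigma$, because $m(x)$ is an average of values of $\ell$. Each $g\in\mathcal G$ is at most $1$ at some sample point, so $0\le g\le1+A$. Therefore
$$
[g\xi]\le A\sigma+(1+A)\,2\sigma=(2+3A)\sigma .
$$
Since $g$ is a function of $x$ alone, $P(g\xi)=0$. Thus (3) gives
$$
|V(\ell-\eta)-V(m-\eta)|\le\sup_{g\in\mathcal G}|P_n(g\xi)|\le(2+3A)\sigma\Delta . \tag{6}
$$

**Solving the noiseless problem.** Hölder's inequality gives $V(m-\eta)\le N_{P_n}$. If $N_{P_n}\ge\tau$, take $g=(u/N_{P_n})^s$. Then $P_ng^q=1$ and $P_n(g(m-\eta))=N_{P_n}$. Moreover $g\in\mathcal G$, because $|v^s-w^s|\le|v-w|^s$ for $v,w\ge0$ gives
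$$
|g(x)-g(x')|\le\big(L\|x-x'\|/\tau\big)^s=A\rho(x,x').
$$
So, whether or not $N_{P_n}\ge\tau$,
$$
V(m-\eta)\vee\tau=N_{P_n}\vee\tau . \tag{7}
$$

**Comparing the norms.** Let $(Q,Q')$ be $(P,P_n)$ in either order. Put $a=N_Q\vee\tau$ and $\varphi(v)=v^p/(pa^s)$. Since $\inf u\le a$, the function $u$ takes values in $[0,a+\sigma]$. On this interval,
$$
0\le\varphi'(v)=(v/a)^s\le(1+\sigma/\tau)^s\le1+A,
$$
so $[\varphi\circ u]\le(1+A)\sigma$. The function $\varphi$ is convex and increasing, with $\varphi'(a)=1$. Hence
$$
N_{Q'}-a\le\varphi(N_{Q'})-\varphi(a)\le\varphi(N_{Q'})-\varphi(N_Q)=(Q'-Q)(\varphi\circ u)\le(1+A)\sigma\Delta .
$$
Using $\tau\le a$ and both orders of $(Q,Q')$, we obtain
$$
\big|(N_{P_n}\vee\tau)-(N_P\vee\tau)\big|\le(1+A)\sigma\Delta . \tag{8}
$$

Since $v\mapsto v\vee\tau$ is $1$-Lipschitz, (6), (7), and (8) prove the proposition. ∎

### A.3 Proof of Lemma 2

Put $D=d+1$. Rescale so that $R=1$, which does not change $\Delta$. Then $\mathcal X\times\mathcal Y$ lies in a unit cube. The dyadic subcubes induce nested partitions $\mathcal D_j$ of $\mathcal X\times\mathcal Y$, each with at most $2^{jD}$ nonempty cells of diameter at most $D2^{-j}$. Fix a point in every cell.

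Given $f$ with $[f]\le1$, let $f_j$ equal, on each cell of $\mathcal D_j$, the value of $f$ at the chosen point. Then $f_0$ is constant and $|f-f_J|\le D2^{-Js}$. The increment $f_j-f_{j-1}$ is constant on the cells of $\mathcal D_j$ and bounded by $2D\,2^{-js}$. Telescoping gives, for every $J\ge0$,
$$
\Delta\le2D\Big(2^{-Js}+\sum_{j=1}^J2^{-js}\sum_{I\in\mathcal D_j}|P_n(I)-P(I)|\Big).
$$
By Cauchy–Schwarz, the inner sum has expectation at most $\sum_I\sqrt{P(I)/n}\le\sqrt{2^{jD}/n}$. Choose $J$ with $2^J\le n^{1/D}<2^{J+1}$. Since $D/2>s$, summing the geometric series yields
$$
\mathbb E\Delta\le Cn^{-s/D},\qquad C=2D\Big(2+\frac1{1-2^{s-D/2}}\Big).
$$

The bounded differences inequality [7] states the following. If a function of $n$ independent variables changes by at most $1/n$ when one variable is changed, then it exceeds its mean by $v>0$ with probability at most $e^{-2nv^2}$. This applies to $\Delta$, because $[f]\le1$ implies $\sup f-\inf f\le1$. For $2Cn^{-s/D}\le t\le1$, we get
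$$
\mathbb P(\Delta>t)\le e^{-nt^2/2}\le e^{-nt^{D/s}/2}.
$$
For $t>1$ the probability is zero. For $t<2Cn^{-s/D}$ the claimed bound exceeds $1$ if we take $c_1=\exp\big(\frac12(2C)^{D/s}\big)$. ∎

### A.4 Proof of Theorem 1

Every subpopulation satisfies $Q_0\le P_X/\alpha_0$ as measures. For all $\theta$ and $\eta$, therefore,
$$
Q_0m_\theta\le\eta+Q_0(m_\theta-\eta)_+\le\eta+\frac1{\alpha_0}\|(m_\theta-\eta)_+\|_{L^p(P)} .
$$
This proves $\mathcal R\le\mathcal R_p$.

By Lemma 1, Proposition 1, and the inequalities $N\le N\vee\tau\le N+\tau$ for $N\ge0$, every $\theta$ satisfies
$$
\mathcal R_p(\theta)-\frac{C_\epsilon\Delta}{\alpha_0}\le\widehat{\mathcal R}(\theta)\le\mathcal R_p(\theta)+\frac{\tau+C_\epsilon\Delta}{\alpha_0}.
$$
Since $\widehat\theta$ minimizes $\widehat{\mathcal R}$, inequality (4) follows.

Finally, $q\ge2$ gives $B_\epsilon\ge LR+(4ML+2L^2R)/\epsilon$. As $\sigma^p\le\sigma+\sigma^2$,
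$$
C_\epsilon\le3LR+\frac{4LR+4L^2R^2}{\epsilon}\le\kappa B_\epsilon .
$$
Thus (4) implies (5) whenever $\Delta\le t/\kappa$. By Lemma 2, this event fails with probability at most
$$
c_1\exp\big(-c_2nt^{(d+1)/s}\big)\le c_1\exp\big(-c_2n(t^{(d+1)/s}\wedge t^2)\big). \qquad ∎
$$
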